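# Limits of High-Order Differences for Learning Continuous Models

Claude

*Autonomous unpublished manuscript*

## Abstract

One way to improve a continuous model learned from sampled data is to keep the sampling step $\Delta t$ and raise the order $p$ of the time discretization. We determine how far this can go for SINDy with central differences on a compact invariant set. We allow any library, any change of coordinates of bounded distortion, and unlimited noise-free data from an invariant measure that gives balls at least polynomial mass. If two distinct orbits converge exponentially, the error of the learned vector field stays above a positive floor at all orders. We find the sharp law for the pendulum on the closed region bounded by its separatrix, and for nontrivial hyperbolic basic sets of three-dimensional flows with Gibbs measures. For any allowed distortion greater than one, the best constant in the bound $c_p\Delta t^p$ satisfies $c_p^{1/p}\sim(\Lambda/2\pi)\log p$, and the floor is $\exp(-\exp((\pi^2+o(1))/(\Lambda\Delta t)))$. Here $\Lambda$ is the sum of the largest expansion and contraction rates. These results rest on a doubly exponential limit for the decay of the power spectrum of a bi-Lipschitz observable.

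## Introduction

Measurements arrive at discrete times, while the laws we hope to recover from them are differential equations,
$$\frac{dx}{dt}=f(x).$$
A method that learns $f$ from samples spaced by $\Delta t$ must discretize time, and the learned field inherits an error from this choice. Krishnapriyan, Queiruga, Erichson and Mahoney [1] proposed a convergence test that exposes this error. For a scalar linear equation and a training scheme of order $p$, their Theorem 1 bounds the error of the learned coefficient by $c\Delta t^p$ plus the optimization error.

Since the data fix $\Delta t$, their remedy is to raise $p$ and train again (Algorithm 2 of [1]). For ODE-Nets, $p$ is the order of a Runge–Kutta scheme. For the sparse regression method SINDy [2], it is the order of a finite difference.

We ask how much accuracy this remedy can buy for SINDy. An estimate at fixed order does not tell us, because $c$ depends on $p$. The answer also depends on the library and on the coordinates, which can themselves be learned [3]. We leave both free.

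Let $f$ be smooth, with flow $\phi_t$. Let $K\subset\mathbb R^d$ be compact with $\phi_tK=K$ for all $t$. The data are distributed according to an invariant probability measure $\mu$ on $K$, and $\|\cdot\|$ is the norm of $L^2(\mu)$. Our mean-square lower bounds assume that, for some $c,\nu>0$,
$$\mu\{y:|y-x|\le r\}\ge c\,r^\nu\qquad(x\in K,\ 0<r\le1).\tag{R}$$

**Definition 1 (Best attainable error).** An *encoder of distortion* $B\ge1$ is a map $u:K\to\mathbb R^n$, for any $n$, with
$$B^{-1}|x-y|\le|u(x)-u(y)|\le|x-y|.$$
Its true velocity is $\dot u(x)=\frac{d}{dt}u(\phi_tx)|_{t=0}$. This exists at almost every time on every orbit, and hence $\mu$-almost everywhere. For even $p$, let
$$D_pu=\frac1{\Delta t}\sum_{|j|\le p/2}s_j\,u\circ\phi_{j\Delta t}$$
be the central difference of order $p$. A *library* is a finite-dimensional linear space of vector fields on $u(K)$. Its least-squares fit $g$ minimizes $\|g\circ u-D_pu\|$. We put
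$$E_B(p,\Delta t)=\inf\|g\circ u-\dot u\|,\qquad F_B(\Delta t)=\inf_pE_B(p,\Delta t),$$
where the first infimum is over all encoders of distortion $B$ and all libraries. We call $F_B$ the *floor*.

The quantity $E_B$ is a nonlinear counterpart of the coefficient error in [1], after every available choice has been made as well as possible.

Existing error analyses for multistep and Runge–Kutta training [4,5] fix the scheme and the coordinates and let $\Delta t\to0$. At fixed $\Delta t$, central differences of increasing order approach spectral differentiation [6], so the relevant quantity is the power above the Nyquist frequency. Zeng et al. [7] proved a sampling theorem for nonlinear systems, assuming a Koopman-invariant space of observables on which the generator is bounded.

In given analytic coordinates, exponential spectral tails have been related to complex-time singularities [8] and, empirically, to Lyapunov exponents [9]. The closest precedent for our lower bound is the continuation of power spectra of chaotic systems to a complex strip [10]. When correlations decay exponentially, the spectral density is analytic in a strip. Classical function theory then forbids decay faster than doubly exponential, with an exponent set by the mixing rate.

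In this work we prove a doubly exponential bound that needs neither mixing nor ergodicity. It requires (R) and one pair of exponentially converging orbits, and it is uniform over encoders of a given distortion. We also construct encoders that match its exponent for the pendulum and for three-dimensional hyperbolic basic sets. Together these give upper and lower bounds for $E_B$ at every even order and every $\Delta t\le1$. To our knowledge, the sharp exponent and the resulting error law are new.

Two ingredients are borrowed. The limit on the decay of a bounded analytic function in a strip, and its extremal functions of the form $\exp(-\cosh)$, are classical [11]. They also underlie the optimality of double exponential quadrature [12]. The idea that a filter must forget faster than the dynamics contracts, if it is to preserve the geometry of an attractor, goes back to Badii et al. [13].

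## Results and Discussion

We first compare the harmonic oscillator with the nonlinear pendulum, the two systems used for SINDy in [1]. We then consider chaotic systems, regular motion, and other stencils. The general theorems are stated in Methods, and Supplementary Note 1 verifies the examples. Throughout this section $B>1$ is fixed, and it may be arbitrarily close to one.

### Example: From the Oscillator to the Pendulum

**Training setup.** For the oscillator $\ddot\theta=-\theta$, the data lie on the unit circle. For the pendulum $\ddot\theta=-\sin\theta$, they are uniform on the closed region bounded by the separatrix,
$$K=\{(\theta,\dot\theta):|\theta|\le\pi,\ |\dot\theta|\le2\cos(\theta/2)\}.$$

**Results.** For the oscillator with the linear library, raising the order succeeds. The error tends to zero geometrically in $p$ whenever $\Delta t<\pi$, by Eq. (3) below.

For the pendulum in its original coordinates, the smallest error over all orders and libraries is
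$$\exp\Big(-\frac{\pi^2+o(1)}{\Delta t}\Big)\qquad(\Delta t\to0).\tag{1}$$
A change of coordinates gains exactly one more exponential:
$$F_B(\Delta t)=\exp\Big(-\exp\frac{\pi^2+o(1)}{2\Delta t}\Big).$$
Two latent dimensions suffice to reach this rate, and no number of extra dimensions improves it. The error has a definite sign: the root-mean-square speed of the learned field is always too small. A library that contains exactly the right terms does not remove this bias.

### Chaotic and Hamiltonian Systems

**Training setup.** Let $K$ be a hyperbolic basic set of a smooth flow on a three-dimensional manifold, other than a single orbit. Suspended horseshoes and transitive Anosov flows are examples. Let $\mu$ be the Gibbs measure of a Hölder potential. Let $\lambda_u$ and $\lambda_s$ be the suprema of the expansion and contraction exponents of the periodic orbits in $K$, both taken positive.

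**Results.** With $\Lambda=\lambda_u+\lambda_s$,
$$F_B(\Delta t)=\exp\Big(-\exp\frac{\pi^2+o(1)}{\Lambda\Delta t}\Big),\qquad
\sup_{0<\Delta t\le1}\frac{E_B(p,\Delta t)}{\Delta t^p}=\Big(\frac{\Lambda+o(1)}{2\pi}\log p\Big)^p,\tag{2}$$
as $\Delta t\to0$ and $p\to\infty$, respectively. The pendulum obeys both laws with $\Lambda=2$. Thus the constant in $c\Delta t^p$ grows faster than any exponential in $p$, even if the coordinates are chosen anew for each order and step.

In any dimension, suppose that $K$ is a closed manifold and $\mu$ has a smooth positive density, as on a compact regular energy surface. Let $\lambda$ be the supremum of the moduli of the Lyapunov exponents of all ergodic invariant measures on $K$. If $\lambda>0$, then (2) holds as a lower bound with $\Lambda=\lambda$ and as an upper bound with $\Lambda=2\lambda$.

### Regular Motion

Suppose that $|\phi_tx-\phi_ty|\le C(1+|t|)^N|x-y|$ on $K$. Then there is a $W$ with
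$$E_B(p,\Delta t)\le C\,(W\Delta t/2)^p$$
for all even $p$ and all $\Delta t$. The floor is therefore zero for small $\Delta t$. This covers compact annuli of periodic orbits of the pendulum and of the Lotka–Volterra equations. In suitable coordinates, raising the order works there as it does for the oscillator.

### Other Stencils

One might replace central differences by one-sided, smoothed or learned stencils. For the pendulum and the basic sets above, this does not improve the doubly exponential rate of the maximum error in the estimated derivative (Theorem 3). The statement covers stencils with scalar coefficients of any width, even if they are tuned to the system.

## Conclusion

For the pendulum with its separatrix, and for three-dimensional hyperbolic basic sets, Eq. (2) shows how far raising the order of a central difference can improve SINDy. The floor is positive for every library and every encoder of bounded distortion. It is also extremely small, so the result shows as well how much a good choice of coordinates can gain.

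The scope has three limits.

- The bounds concern the vector field, as does Theorem 1 of [1]. They apply whether or not a model passes the convergence test, but they do not describe its error curve.
- They do not cover Runge–Kutta training or weak formulations of SINDy.
- Our encoder is built from the true flow, so it establishes what is attainable and does not provide a training algorithm.

The factor of two in $\Lambda$ for general volume-preserving flows remains open.

## Methods

### Finite Differences and Power Spectra

Write $\sum_js_je^{ij\xi}=iA_p(\xi)$ and $e_p(\xi)=\xi-A_p(\xi)$. The derivative $e_p'$ is a cosine polynomial of degree $p/2$ with mean one, and it is $O(\xi^p)$ at zero. It is therefore a multiple of $\sin^p(\xi/2)$, which gives the standard formula
$$e_p(\xi)=\gamma_p\int_0^\xi\sin^p(s/2)\,ds,\qquad \gamma_p=2^p\Big/\binom p{p/2}\in[1,p].\tag{3}$$
So $e_p$ is odd and increasing. It is convex on $[0,\pi]$, and $e_p(\pi)=\pi$. Since $A_p$ is odd and $2\pi$-periodic, it follows that
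$$A_p\ge0\text{ on }[0,\pi],\qquad |A_p(\xi)|\le\min(|\xi|,\pi),\qquad |e_p(\xi)|\le2|\xi|.\tag{4}$$

The *power spectrum* of $u$ is the finite symmetric measure $\sigma_u$ defined by $\langle u\circ\phi_t,u\rangle=\int e^{i\omega t}d\sigma_u(\omega)$. By the spectral theorem,
$$\|\dot u\|^2=\int\omega^2d\sigma_u,\qquad
\|D_pu\|^2=\int\frac{A_p(\omega\Delta t)^2}{\Delta t^2}d\sigma_u,\qquad
\|\dot u-D_pu\|^2=\int\frac{e_p(\omega\Delta t)^2}{\Delta t^2}d\sigma_u.\tag{5}$$

Call a fit *shrinking* if $\|g\circ u\|\le\|D_pu\|$. Least-squares fits are orthogonal projections, so they are shrinking, however the active terms were selected. Minimizers with a ridge, $\ell^1$ or $\ell^0$ penalty are also shrinking. Indeed, scaling $g$ down cannot increase such a penalty, so optimality gives $\langle D_pu-g\circ u,g\circ u\rangle\ge0$.

### Two Rates of a Flow

**Definition 2 (Upper and lower rates).** The *upper rate* $\overline\Lambda$ is the infimum of $a+b$ over all $a,b>0$ for which there is a $C$ with
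$$|\phi_tx-\phi_ty|\le C\max(e^{at},e^{-bt})\,|x-y|\qquad(x,y\in K,\ t\in\mathbb R).\tag{6}$$
A *connection* with rates $\alpha,\beta\ge0$ is a pair of distinct points $x,y\in K$ such that $|\phi_tx-\phi_ty|\le Ce^{-\alpha t}$ for $t\ge0$, and one of the following holds for all $t\le0$:

(i) $|\phi_tx-\phi_ty|\le Ce^{\beta t}$;

(ii) $\alpha>0$ and $|\phi_{t+T}x-\phi_tx|+|\phi_{t+T}y-\phi_ty|\le Ce^{\beta t}$, for some fixed $T>0$.

The *lower rate* $\underline\Lambda$ is the supremum of $\alpha+\beta$ over all connections.

Case (ii) describes orbits that come from a periodic orbit. Any two distinct points whose orbits converge exponentially, forward or backward, make $\underline\Lambda$ positive. If $L$ is a Lipschitz constant of $f$ on $K$, then $\phi_t$ is $e^{L|t|}$-Lipschitz on $K$, so $\overline\Lambda\le2L$.

### Error Analysis with Unlimited Data

We begin with the decay of the power spectrum.

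**Theorem 1.**

*(a) Assume (R) and let $0<\Lambda<\underline\Lambda$. There is a $C$ such that, for all $B\ge1$, all encoders $u$ of distortion $B$ and all $W\ge0$,*
$$\sigma_u((W,\infty))\ge(2B)^{-Ce^{\pi W/\Lambda}}.$$

*(b) Let $\Lambda>\overline\Lambda$ and $B>1$. There is an encoder $u:K\to\mathbb R^d$ of distortion $B$, with $\dot u$ Lipschitz, such that*
$$d\sigma_u(\omega)\le C\exp(-2e^{\pi|\omega|/\Lambda})\,d\sigma_{\mathrm{id}}(\omega).$$

Supplementary Notes 2 and 3 contain the proof. Comparing the two parts shows that $\underline\Lambda\le\overline\Lambda$ under (R).

The learning error is governed by the frequency at which the error of the stencil, weighted by this spectrum, is largest. Put
$$M_\Lambda(p,\Delta t)=\sup_{\omega\ge0}\ \frac{e_p(\omega\Delta t)}{\Delta t}\,\exp(-e^{\pi\omega/\Lambda}).$$

**Theorem 2.** *The following bounds hold for all even $p\ge2$ and all $0<\Delta t\le1$, with constants depending only on the system, $\Lambda$ and $B$.*

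*(a) Assume (R) and let $0<\Lambda<\underline\Lambda$. Every encoder of distortion $B$ and every shrinking fit satisfy*
$$\|g\circ u-\dot u\|\ \ge\ \|\dot u\|-\|g\circ u\|\ \ge\ c\,M_\Lambda(p,\Delta t).$$

*(b) Let $\Lambda>\overline\Lambda$ and $B>1$, and take the encoder of Theorem 1(b). For every library containing $\dot u\circ u^{-1}$, the least-squares fit satisfies*
$$\|g\circ u-\dot u\|\le C\,M_\Lambda(p,\Delta t).$$

**Corollary 1.** *Assume (R), $\underline\Lambda>0$ and $B>1$, and put $c_p=\sup_{0<\Delta t\le1}E_B(p,\Delta t)/\Delta t^p$. Then $F_B(\Delta t)>0$ for all $0<\Delta t\le1$, and*
$$\frac{\pi^2}{\overline\Lambda}\le\liminf_{\Delta t\to0}\Delta t\log\log\frac1{F_B}\le\limsup_{\Delta t\to0}\Delta t\log\log\frac1{F_B}\le\frac{\pi^2}{\underline\Lambda},$$
$$\frac{\underline\Lambda}{2\pi}\le\liminf_{p\to\infty}\frac{c_p^{1/p}}{\log p}\le\limsup_{p\to\infty}\frac{c_p^{1/p}}{\log p}\le\frac{\overline\Lambda}{2\pi}.$$

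Both are proved in Supplementary Note 4. When the two rates agree, the corollary is Eq. (2). Our last result needs no measure and allows any stencil.

**Theorem 3.**

*(a) Suppose that $K$ has a connection with $\alpha,\beta>0$, and let $0<\Lambda<\alpha+\beta$. There is a $C$ such that, for every $B\ge1$, every encoder of distortion $B$, every $0<\Delta t\le1$ and every summable real sequence $(s_j)$,*
$$\sup\Big|\dot u-\frac1{\Delta t}\sum_{j\in\mathbb Z}s_j\,u\circ\phi_{j\Delta t}\Big|\ge(2B)^{-Ce^{\pi^2/(\Lambda\Delta t)}}.$$
*The supremum is over the points of $K$ where $\dot u$ exists.*

*(b) If $\Lambda>\overline\Lambda$ and $B>1$, some encoder of distortion $B$ satisfies $\inf_p\sup_K|\dot u-D_pu|\le\exp(-e^{\pi^2/(\Lambda\Delta t)})$ for all small $\Delta t$.*

The proof is in Supplementary Note 5.

## Supplementary Note 1: Details about the examples

This note applies the theorems, and the later notes do not depend on it. Here and below, $\Omega=\pi/\Delta t$ is the Nyquist frequency. Since $\underline\Lambda\le\overline\Lambda$, it suffices to bound the first rate from below and the second from above.

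**Pendulum.** The set $K$ is convex with nonempty interior, so normalized area satisfies (R). If $(X,Y)$ is the difference of two solutions, then
$$\Big|\frac d{dt}(X^2+Y^2)\Big|\le4|XY|\le2(X^2+Y^2).$$
Hence (6) holds with $a=b=1$. The separatrix $\theta(t)=2\arctan\sinh t$ approaches $(\pm\pi,0)$ like $e^{-|t|}$. Any two distinct points on it form a connection with $\alpha=\beta=1$. Both rates therefore equal $2$.

**Pendulum in the original coordinates.** The periodic orbits are indexed by an elliptic modulus $\kappa\in(0,1)$, with complete elliptic integrals $\mathsf K,\mathsf K'\ge\pi/2$. By [14],
$$\dot\theta(t)=2\kappa\operatorname{cn}(t,\kappa)=\frac{2\pi}{\mathsf K}\sum_{n\ge0}\operatorname{sech}(\omega_n\mathsf K')\cos(\omega_nt),\qquad\omega_n=\frac{(n+\frac12)\pi}{\mathsf K}.$$
The amplitudes of $\theta$ are those of $\dot\theta$ divided by $\omega_n$. The measure $\sigma_{\rm id}$ is the average of the spectra of the orbits.

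Summing a geometric series bounds the power above $W\ge1$ by $Ce^{-\pi W}$, uniformly in $\kappa$. Conversely, $\mathsf K'\to\pi/2$ as $\kappa\to1$. Fix a compact interval of moduli on which $\mathsf K'\le\pi/2+\epsilon$. These orbits fill positive area, and each has a frequency in $(W,W+2]$ with power at least $ce^{-(\pi+2\epsilon)W}$. Thus
$$\sigma_{\rm id}((W,\infty))=e^{-(\pi+o(1))W}.$$

The lower bound in (1) is now Eq. (10) of Note 4 with $\omega=\Omega$. For the upper bound, take the library spanned by $f$. Its error is
$$\frac{\langle f-D_p\mathrm{id},f\rangle}{\|f\|}=\frac1{\|f\|}\int\frac{\omega\,e_p(\omega\Delta t)}{\Delta t}\,d\sigma_{\rm id}.$$
By (3), (4) and dominated convergence, the upper limit as $p\to\infty$ is at most $2\|f\|^{-1}\int_{|\omega|\ge\Omega}\omega^2d\sigma_{\rm id}=e^{-(\pi+o(1))\Omega}$.

**From derivatives to distances.** Suppose that $K$ lies in an invariant submanifold, and take derivatives along that submanifold. Let $a>0$ exceed $\lim_{t\to\infty}t^{-1}\log\max_K\|D\phi_t\|$. For some $T,\delta>0$, the map $\phi_T$ stretches distances below $\delta$ in $K$ by at most $e^{aT}$. Iterate this until the distance reaches $\delta$, and afterwards bound the distance by $\operatorname{diam}K$. This gives (6) for $t\ge0$. Negative times are treated in the same way.

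**Basic sets in dimension three.** We use the following standard facts about a basic set that is not a single orbit [15,16].

1. Measures on periodic orbits are weakly dense among the invariant probability measures.
2. For periodic orbits $P,P'\subset K$, some nonperiodic $x\in K$ is backward asymptotic to $P$ and forward asymptotic to $P'$. The convergence has an asymptotic phase. It holds at any rate below the expansion exponent of $P$ and the contraction exponent of $P'$, respectively.
3. For small fixed $\epsilon$, the set of $y\in K$ with $|\phi_ty-\phi_tx|\le\epsilon$ for all $|t|\le T$ has Gibbs measure at least $ce^{-CT}$. It lies within distance $r=Ce^{-cT}$ of the segment $\phi_{[-1,1]}x$.

The set in fact 3 is covered by $C/r$ images, under the flow, of the ball of radius $Cr$ about $x$. These images have equal measure, which proves (R).

The unstable bundle is one-dimensional, so $t^{-1}\log\|D\phi_t|_{E^u}\|$ is the time average of a continuous function. Its maximum over $K$ tends to the largest integral of that function against an invariant probability measure. By fact 1, this is $\lambda_u$. The stable bundle gives $\lambda_s$ in backward time. Hence $\overline\Lambda\le\lambda_u+\lambda_s$.

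For $x$ as in fact 2, let $y$ be its image after one period of $P'$, and let $T$ be the period of $P$. Then $x,y$ form a connection of type (ii). Taking suprema over $P$ and $P'$ gives $\underline\Lambda\ge\lambda_u+\lambda_s$.

**Closed manifolds.** A smooth positive density satisfies (R). The uniform growth rate of $\|D\phi_t\|$ is the supremum of the top Lyapunov exponents of ergodic measures [17]. Applying this in both time directions gives $\overline\Lambda\le2\lambda$.

Suppose that an ergodic measure has an exponent of modulus greater than $\lambda'>0$. The stable manifold theorem [18] then gives distinct points whose orbits converge at rate $\lambda'$ in one time direction. They form a connection of type (i) whose other rate is zero. Hence $\underline\Lambda\ge\lambda$.

**Regular motion.** Let $\chi$ be a real Schwartz function with integral one and Fourier transform supported in $[-1,1]$. For $W\ge1$, put
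$$u(x)=\int W\chi(Wt)\,\phi_{-t}x\,dt.$$
The difference $Z(t)=\phi_tx-\phi_ty$ satisfies $|Z'|\le L|Z|$, so $|Z(t)-Z(0)|\le C|t|(1+|t|)^N|x-y|$. Hence $u-\mathrm{id}$ has Lipschitz constant at most $C/W$. For large $W$, a multiple of $u$ is an encoder of distortion $B$, and its spectrum lies in $[-W,W]$. With the true field in the library, (3) and (5) give
$$E_B\le Ce_p(W\Delta t)/\Delta t\le CW(W\Delta t/2)^p.$$

On the annuli in question, the period is a smooth positive function. Subtracting the same number of periods from $t$ on both orbits shows that the growth condition holds with $N=1$.

## Supplementary Note 2: Lower bound for the power spectrum

The proof turns a connection into an exponentially decaying signal. The Fourier transform of this signal is analytic in a strip, so it cannot be too small at high frequencies. A Gaussian filter then transfers the bound from a few orbits to the measure $\mu$. We use the following form of a classical estimate.

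**Lemma 1.** *If $G$ is holomorphic in the unit disc, $|G|\le1$ and $-1<r<1$, then*
$$\frac1{2\pi}\int_0^{2\pi}\log\frac1{|G(e^{i\vartheta}/2)|}\,d\vartheta\le4\,\frac{1+|r|}{1-|r|}\,\log\frac1{|G(r)|}.$$

*Proof.* We may assume $G(r)\ne0$. Factor $G$ into a Blaschke product and a zero-free function bounded by one. Both sides are additive over the factors. For the zero-free factor, use the mean value property and Harnack's inequality.

For a Blaschke factor with zero $\zeta_0$, Jensen's formula shows that the left side is $-\log\max(|\zeta_0|,\frac12)\le2(1-|\zeta_0|)$. For the same factor,
$$\log\frac1{|G(r)|}\ge\frac{1-|G(r)|^2}2=\frac{(1-r^2)(1-|\zeta_0|^2)}{2|1-\bar\zeta_0r|^2}\ge\frac{1-|r|}{1+|r|}\cdot\frac{1-|\zeta_0|}2.\qquad\blacksquare$$

**Proof of Theorem 1(a).** Fix a connection $x,y$ with $\alpha+\beta>\Lambda$. Constants $C$ may change from line to line. They depend only on the system, the connection and $\Lambda$. Put
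$$\ell=\log2B,\qquad\rho(t)=\min(e^{-\alpha t},e^{\beta t}),\qquad\eta=\frac{\alpha-\beta}2,\qquad S=\{\zeta:|\operatorname{Im}\zeta-\eta|<\Lambda/2\}.$$
Since $\ell\ge\log2$, constant factors can be absorbed into $e^{\pm C\ell}$.

Write $\hat h(\zeta)=\int h(t)e^{-i\zeta t}dt$. Choose $\tau\in(0,1)$ so small that $[\eta-\Lambda/2,\eta+\Lambda/2]$ lies in the open interval $(-(1-\tau)\beta,(1-\tau)\alpha)$. Writing $|h|=|h|^\tau|h|^{1-\tau}$ gives
$$|h(t)|\le M(1+|t|)\rho(t)\ \text{ for all }t\quad\Longrightarrow\quad\sup_S|\hat h|\le C\,\|h\|_\infty^\tau M^{1-\tau}.\tag{7}$$

*Step 1: a decaying signal.* Let $\mathbf e$ be the unit vector along $u(x)-u(y)$, and put $v=(u-u(y))\cdot\mathbf e$. Then $v$ is 1-Lipschitz, $|v|\le\operatorname{diam}K$, and $\sigma_v\le\sigma_u$ away from $\omega=0$.

Let $q(t)=v(\phi_tx)-v(\phi_ty)$, so that $q(0)\ge|x-y|/B$. Put $z=q$ in case (i), and $z(t)=q(t)-q(t+T)$ in case (ii). In both cases
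$$z(t)=\sum_i\pm v(\phi_tx_i),\tag{8}$$
with at most four points $x_i\in K$ and signs that sum to zero. By Definition 2, $|z|\le C\rho$. Also, $z$ is $C$-Lipschitz.

There is a $t_0\in[0,C\ell]$ with $|z(t_0)|\ge e^{-C\ell}$. In case (i), take $t_0=0$. In case (ii), choose an integer $1\le N\le C\ell$ with $|q(NT)|\le q(0)/2$. Since $q(0)-q(NT)=\sum_{j=0}^{N-1}z(jT)$, one of the terms has modulus at least $q(0)/(2N)$.

*Step 2: its Fourier transform.* On an interval of length $e^{-C\ell}$ centered at $t_0$, the function $z$ keeps its sign and at least half its size. Let $\chi$ be the tent function of height one on this interval. Then
$$\Big|\int z(t)e^{\eta t}\chi(t)\,dt\Big|\ge e^{-C\ell}.$$
Up to a phase, $\hat\chi$ is a Fejér kernel, so $\int|\hat\chi|=2\pi$. Parseval's identity now gives a real $\omega_0$ with $|\hat z(\omega_0+i\eta)|\ge e^{-C\ell}$. Since $z$ is real, we may take $\omega_0\ge0$.

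The function $\hat z$ is holomorphic and bounded by $C\ge1$ in $S$. For real $\omega_1$, the map
$$\zeta\mapsto\tanh\frac{\pi(\zeta-\omega_1-i\eta)}{2\Lambda}$$
takes $S$ conformally onto the disc. It sends $\omega_0+i\eta$ to a real point $r$ with $(1+|r|)/(1-|r|)=e^{\pi|\omega_1-\omega_0|/\Lambda}$. The circle of radius $\frac12$ is the image of $\omega_1+\Gamma$, where $\Gamma(\vartheta)=i\eta+\frac{2\Lambda}\pi\operatorname{artanh}(e^{i\vartheta}/2)$ is a fixed bounded curve. Lemma 1, applied to $\hat z/C$, gives
$$\frac1{2\pi}\int_0^{2\pi}\log|\hat z(\omega_1+\Gamma(\vartheta))|\,d\vartheta\ge-C\ell\,e^{\pi|\omega_1-\omega_0|/\Lambda}\qquad(\omega_1\in\mathbb R).\tag{9}$$

*Step 3: from orbits to the measure.* Let $H\ge1$ be a parameter, to be fixed at the end. Until then, no constant depends on $H$. Put
$$\omega_1=\omega_0+W+H,\qquad Q=\ell\,e^{\pi(W+H)/\Lambda},\qquad\psi(t)=(4\pi Q)^{-1/2}e^{i\omega_1t-t^2/(4Q)}.$$
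Then $\hat\psi(\zeta)=e^{-Q(\zeta-\omega_1)^2}$, and $\int|\psi(t)|e^{st}dt=e^{Qs^2}$ for real $s$.

The second identity shows that $h=\psi*z$ satisfies $|h|\le e^{CQ}\rho$. By (9) and the first identity, $|\hat h|=|\hat\psi\hat z|\ge e^{-CQ}$ at some point of $\omega_1+\Gamma$. Hence (7) gives $\|h\|_\infty\ge e^{-CQ}$.

Define $V=\int\psi(t)\,v\circ\phi_{-t}\,dt$ on $K$. By (8), $h(t)=\sum_i\pm V(\phi_tx_i)$, so $\max_K|V|\ge e^{-CQ}$. The Lipschitz constant of $V$ is at most $\int|\psi|e^{L|t|}dt\le2e^{QL^2}$. Thus $|V|\ge e^{-CQ}$ on a ball in $K$ of radius $e^{-CQ}$. By (R), $\|V\|^2\ge e^{-C_1Q}$ for some $C_1$ independent of $H$.

On the other hand, $\omega_1\ge W+H$, so the spectral theorem gives
$$\|V\|^2=\int|\hat\psi|^2d\sigma_v\le\sigma_u((W,\infty))+e^{-2QH^2}(\operatorname{diam}K)^2.$$
Since $Q\ge\log2$, we can fix $H$, independently of $u$, $B$ and $W$, so that the last term is at most $\frac12e^{-C_1Q}$. Then $\sigma_u((W,\infty))\ge\frac12e^{-C_1Q}$, which is the claim. $\blacksquare$

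## Supplementary Note 3: Construction of the encoder

**Proof of Theorem 1(b).** Choose $a,b>0$ satisfying (6), and $a'>a$, $b'>b$ with $\Lambda'=a'+b'<\Lambda$. Put $\eta'=(b'-a')/2$. For $\delta>0$, define a kernel $k$ by
$$\hat k(\zeta)=\exp\Big(-\delta\cosh\frac{\pi(\zeta-i\eta')}{\Lambda'}\Big).$$
For $-a'<s<b'$,
$$|\hat k(\omega+is)|=\exp\Big(-\delta\cosh\frac{\pi\omega}{\Lambda'}\,\cos\frac{\pi(s-\eta')}{\Lambda'}\Big)\le1,$$
and the cosine is positive. Shifting the contour shows that $k(t)e^{st}$ is a Schwartz function with Fourier transform $\hat k(\cdot+is)$, for every such $s$. The kernel is real because $\hat k(-\omega)=\overline{\hat k(\omega)}$. Define
$$u_\delta(x)=\int k(t)\,\phi_{-t}x\,dt.$$

We claim that the Lipschitz constant $\epsilon$ of $u_\delta-\mathrm{id}$ tends to zero with $\delta$. Fix $x,y\in K$ and let $Z(t)=\phi_tx-\phi_ty$. Then $u_\delta(x)-u_\delta(y)=(k*Z)(0)$. Use a fixed smooth partition of unity to write $Z=Z_++Z_-$, with supports in $t\ge-1$ and $t\le1$, respectively.

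Fix $s_+\in(-a',-a)$ and $s_-\in(b,b')$. By (6) and $|Z'|\le L|Z|$, the functions $h_\pm(t)=Z_\pm(t)e^{s_\pm t}$ have $H^1(\mathbb R)$ norm at most $C|x-y|$. Moreover,
$$(k*Z_\pm)(0)-Z_\pm(0)=\frac1{2\pi}\int\big(\hat k(\omega+is_\pm)-1\big)\,\hat h_\pm(\omega)\,d\omega.$$
By the Cauchy–Schwarz inequality, the modulus of this expression is at most
$$C|x-y|\Big(\int\frac{|\hat k(\omega+is_\pm)-1|^2}{1+\omega^2}\,d\omega\Big)^{1/2}.$$
The integral does not depend on $x,y$, and it tends to zero with $\delta$ by dominated convergence. This proves the claim.

Fix $\delta$ so that $(1-\epsilon)/(1+\epsilon)\ge1/B$. Then $u=u_\delta/(1+\epsilon)$ is an encoder of distortion $B$. Its velocity is $\dot u=(1+\epsilon)^{-1}\int k(t)\,f\circ\phi_{-t}\,dt$. This is Lipschitz because $\int|k(t)|\max(e^{-at},e^{bt})\,dt<\infty$.

Finally, $d\sigma_u\le|\hat k|^2d\sigma_{\rm id}$. Since $\Lambda'<\Lambda$, both $|\hat k(\omega)|$ and $|\hat k'(\omega)|$ are at most $C\exp(-e^{\pi|\omega|/\Lambda})$ on the real line. $\blacksquare$

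## Supplementary Note 4: Error of the learned vector field

**Proof of Theorem 2.** (a) Fix $\omega\ge0$, and let $\xi=\omega'\Delta t$ with $\omega'>\omega+2$. We claim that
$$\xi-|A_p(\xi)|\ \ge\ \min\{e_p(\omega\Delta t),\Delta t\}\ \ge\ \frac{e_p(\omega\Delta t)}{1+2\omega}.$$
The second inequality follows from (4). For the first, there are three cases.

- If $\xi\le\pi$, the left side is $e_p(\xi)\ge e_p(\omega\Delta t)$.
- If $\xi\ge\pi+\Delta t$, it is at least $\Delta t$, because $|A_p|\le\pi$.
- If $\xi=\pi+s$ with $0<s<\Delta t$, it equals $2s+e_p(\pi-s)$, and $\pi-s=\xi-2s>\omega\Delta t$.

Consequently, for $\omega'>\omega+2$,
$$\omega'^2-\frac{A_p(\xi)^2}{\Delta t^2}\ge\omega'\,\frac{\xi-|A_p(\xi)|}{\Delta t}\ge\frac{e_p(\omega\Delta t)}{2\Delta t}.$$
By (4), the left side is nonnegative at all other frequencies. Integrate against $\sigma_u$, use (5), and divide by $\|\dot u\|+\|D_pu\|\le2\max_K|f|$. For every shrinking fit we obtain
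$$\|\dot u\|-\|g\circ u\|\ \ge\ \|\dot u\|-\|D_pu\|\ \ge\ \frac{e_p(\omega\Delta t)}{4\Delta t\max_K|f|}\;\sigma_u((\omega+2,\infty)).\tag{10}$$
Theorem 1(a), applied with a rate in $(\Lambda,\underline\Lambda)$, gives $\sigma_u((\omega+2,\infty))\ge c\exp(-e^{\pi\omega/\Lambda})$ for all $\omega\ge0$. Take the supremum over $\omega$.

(b) The fit is an orthogonal projection of $D_pu$, and this projection fixes $\dot u$. So $\|g\circ u-\dot u\|\le\|D_pu-\dot u\|$. By (5) and Theorem 1(b), the right side is at most $CM_\Lambda(p,\Delta t)$. $\blacksquare$

**Proof of Corollary 1.** By Theorem 2, it suffices to evaluate $M_\Lambda$ for each fixed $\Lambda>0$, and then to let $\Lambda$ tend to $\underline\Lambda$ from below or to $\overline\Lambda$ from above.

Taking $\omega=\Omega$ gives a lower bound at every order. As $p\to\infty$, $e_p$ tends to zero uniformly on $[0,\pi-\Delta t]$. Together with (4), this shows
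$$\Omega\exp(-e^{\pi\Omega/\Lambda})\le\inf_pM_\Lambda(p,\Delta t)\le\sup_{\omega\ge\Omega-1}2\omega\exp(-e^{\pi\omega/\Lambda}).$$
Both bounds are positive and have the form $\exp(-e^{(1+o(1))\pi\Omega/\Lambda})$. This proves the statements about the floor.

Next, (3) gives $e_p(\xi)\le\gamma_p\xi^{p+1}/(2^p(p+1))$ for $\xi\ge0$, and the ratio of the two sides tends to one as $\xi\to0$. Hence
$$\sup_{0<\Delta t\le1}\frac{M_\Lambda(p,\Delta t)}{\Delta t^p}=\frac{\gamma_p}{2^p(p+1)}\,\sup_{\omega\ge0}\omega^{p+1}\exp(-e^{\pi\omega/\Lambda}).$$
Let $\omega_*=(\Lambda/\pi)\log p$. For large $p$, the function in the last supremum decreases beyond $\omega_*$, so the supremum is at most $\omega_*^{p+1}$. Its value at $(1-\epsilon)\omega_*$ is $((1-\epsilon)\omega_*)^{p+1}\exp(-p^{1-\epsilon})$. The $p$-th root of the whole expression is therefore $(1+o(1))\,\omega_*/2$, as required. $\blacksquare$

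## Supplementary Note 5: Arbitrary stencils

A stencil responds identically to two frequencies that differ by $2\Omega$, whereas the derivative does not. The signal $z$ contains both.

**Proof of Theorem 3.** (a) We use $z$, $\omega_0$ and Eqs. (7)–(9) from Note 2, none of which requires (R). Let $R$ be the supremum in the theorem, and define
$$(\mathcal Ph)(t)=h'(t)-\frac1{\Delta t}\sum_js_j\,h(t+j\Delta t).$$
The signs in (8) sum to zero, so the constant in $v$ cancels and $|\mathcal Pz|\le4R$ almost everywhere.

Put $\tilde z(t)=e^{2i\Omega t}z(t)$. Since $2\Omega\Delta t=2\pi$,
$$\mathcal P\tilde z=e^{2i\Omega t}\mathcal Pz+2i\Omega\tilde z.$$
Both $z$ and $\tilde z$ are Lipschitz, and they are integrable because $\alpha,\beta>0$. Thus $(\mathcal Pz)*\tilde z=z*(\mathcal P\tilde z)$. For $h=z*\tilde z$ this gives
$$2i\Omega h=(\mathcal Pz)*\tilde z-z*(e^{2i\Omega t}\mathcal Pz),\qquad\text{so}\qquad\|h\|_\infty\le\frac{4R\|z\|_{L^1}}\Omega\le CR.$$

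On the other hand, $|h|\le C\rho*\rho\le C(1+|t|)\rho$, and $\hat h(\zeta)=\hat z(\zeta)\hat z(\zeta-2\Omega)$. Add the inequalities (9) for $\omega_1=\omega_0+\Omega$ and $\omega_1=\omega_0-\Omega$. It follows that $|\hat h|\ge\exp(-C\ell e^{\pi\Omega/\Lambda})$ at some point of $\omega_0+\Omega+\Gamma$. By (7), the same bound holds for $\|h\|_\infty$ with a larger $C$, and hence for $R$.

(b) Take the encoder of Note 3 for a rate $\Lambda_1\in(\overline\Lambda,\Lambda)$. Then
$$(1+\epsilon)(\dot u-D_pu)(x)=\int m(t)\,\phi_{-t}x\,dt,\qquad\hat m(\omega)=i\,\frac{e_p(\omega\Delta t)}{\Delta t}\,\hat k(\omega).$$
So $\sup_K|\dot u-D_pu|\le C\|m\|_{L^1}\le C\|\hat m\|_{H^1}$.

By (3), the function $e_p(\omega\Delta t)/\Delta t$ and its derivative in $\omega$ are at most $p(1+|\omega|)$ in modulus. For $|\omega|\le\Omega-1$, this bound improves by the factor $\cos^p(\Delta t/2)\le e^{-p\Delta t^2/8}$. The bounds on $\hat k$ and $\hat k'$ from Note 3 now give
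$$\sup_K|\dot u-D_pu|\le Cp\,\Big(e^{-p\Delta t^2/8}+\exp(-c\,e^{\pi\Omega/\Lambda_1})\Big).$$
Let $p$ be the smallest even integer above $e^{\pi\Omega/\Lambda_1}$. Since $\Lambda_1<\Lambda$, the right side is at most $\exp(-e^{\pi\Omega/\Lambda})$ for all small $\Delta t$. $\blacksquare$
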